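# Threshold and Error Floor of Majority Voting on Fault Erasure Belief Propagation Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mori and Wadayama proposed running several faulty erasure BP decoders in parallel and taking a majority vote. We determine how much can be gained from $N$ decoders. We work in the density evolution limit, for regular LDPC ensembles with degrees $d_v,d_c\ge3$ and a fixed fault probability $0<\alpha<1/2$. For a fixed small target error probability, the threshold of majority voting is $\epsilon_{BP}-(\ln N)^{-1/\nu+o(1)}$, where $\epsilon_{BP}$ is the fault free threshold and $\nu$ is explicit. On an interval of erasure probabilities just below $\epsilon_{BP}$, the error floor is $\exp(-\Theta((\ln N)^\kappa))$ with $\kappa=1+\ln(d_v-1)/\ln(d_c-1)$. Neither exponent can be improved by any fault free rule for combining $N$ independently running symmetric decoders with bounded message length. For the $(3,6)$ ensemble, $1/\nu\approx0.65$ and $\kappa\approx1.43$.

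## I. Introduction

Transient faults in dense circuits affect the decoder of an error correcting code as well as the data it protects. A classical remedy, going back to von Neumann [2], is to replicate a circuit and vote on the outputs. This is attractive for decoders because it requires no change to an existing design.

Density evolution (DE) for faulty LDPC decoders was developed by Varshney [3]. Later works treat noisy min-sum decoding [4], asymmetric faults [5], missing connections [6], and repetition of messages inside one decoder [7].

Mori and Wadayama [1] introduced the fault erasure belief propagation (BP) decoder, whose messages are stored in unreliable flip-flops. They compared two ways to strengthen it: longer message codes, and majority voting over $N$ copies. For $N=2$, under a correlation assumption, they bounded the error probability of voting from below by the square of that of one decoder. Their numerical results favor message encoding near the threshold. The extension of their bound to $N$ copies decays exponentially in $N$. It does not tell us whether voting can raise the threshold, or whether exponential decay is attainable.

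The goal of this paper is to answer both questions for regular ensembles with $d_v,d_c\ge3$ in the DE limit.

- At a fixed small target error probability, voting recovers the entire fault free threshold as $N\to\infty$, for every $0<\alpha<1/2$. However, coming within $\Delta$ of it takes $\exp(\Delta^{-\nu+o(1)})$ decoders (Theorem 1).
- Just below the fault free threshold, the error floor decays only quasi-polynomially in $N$ (Theorem 2).
- For 2-bit messages and small $\alpha$, the decay is exponential when the error probability of one decoder is small enough. Below the fault free threshold, it is quasi-polynomial when that probability exceeds an explicit constant (Theorem 3).

The lower bounds in Theorems 1 and 2 hold for all symmetric component decoders with bounded message length and all combining rules. Plain majority voting therefore has the best exponents in this class.

Several ingredients come from earlier work. Recursion (3) below has the form of the recursion for minimal rearrangements studied by Montanari and Semerjian [8] and Semerjian [9]. They obtained exponents of the form (2), known from mode-coupling theory [10], by a scaling analysis on Poisson trees. That form of the exponent is not a contribution of this paper. Our converse concerns a different recursion, (6), which accounts for all the ways of recovering a bit instead of the cheapest one. Bounding information by the survival probability of noisy wires follows [11], [12]. Every estimate that we need is proved here.

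## II. Majority voting of fault erasure BP decoders

In this section, we recall the model of [1] and define the class of schemes covered by the lower bounds. Throughout, $a=d_v-1\ge2$ and $b=d_c-1\ge2$. The channel is the binary erasure channel with erasure probability $\epsilon$.

### A. Fault model

Messages take values in $\{0,1,e\}$. A check node outputs $e$ if some input is $e$, and otherwise outputs the parity of its inputs. A variable node outputs $x\in\{0,1\}$ if its inputs, including the received symbol, contain $x$ and do not contain $1-x$. Otherwise it outputs $e$. The final estimate is formed by the same rule from all $d_v$ check messages and the received symbol.

Every message and received symbol is stored in $n$ flip-flops, with $n$ even. The symbols $0,1,e$ are stored as $0^n$, $1^n$, $0^{n/2}1^{n/2}$. Each stored bit flips independently with probability $\alpha\in(0,1/2)$. For a parameter $1\le k\le n/2$, a word is read as $0$ if its weight is less than $k$, as $1$ if its weight exceeds $n-k$, and as $e$ otherwise. The resulting transition probabilities $Q$ are invariant under exchanging $0$ and $1$, and
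$$\chi:=Q(0|0)-Q(1|0)>0 .$$
The parameters $a,b,\alpha,n,k$ are fixed in all asymptotic statements.

As usual in DE [13], the block length tends to infinity first, so decoding takes place on a computation tree. A variable message of level $t$ is computed from $a$ check messages of level $t-1$. A check message of level $t\ge1$ is computed from $b$ variable messages of level $t$. Check messages of level $0$ are $e$ before storage. After $t$ iterations, the root receives $d_v$ check messages of level $t$.

### B. Majority voting and replicated schemes

In the *majority voting scheme*, $N$ decoders with independent faults process the same received word. The output is whichever of $0$ and $1$ gets more votes, and a tie counts as an error. For $N=2$ this is the rule of [1]. Let $\gamma_N(\epsilon)$ be the limit superior of the error probability as $t\to\infty$.

A *replicated scheme* is more general. It has $N$ component decoders, possibly different, which do not communicate. Their node rules are arbitrary functions of the usual extrinsic inputs, and may depend on the iteration and on independent randomness. Check messages of level $0$ carry no information. We require two properties.

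1. Each variable message is stored in at most $n$ flip-flops with flip probability $\alpha$. Any message encoder and message decoder may be used.
2. Each component is *symmetric*: given the erasure pattern and the codeword, the law of each message, as read by its receiver, depends on the codeword only through the code bit on that edge.

A fault free unit then estimates the root bit by an arbitrary rule. It sees the erasure pattern, the received symbol of the root, and the $Nd_v$ check messages arriving at the root. The codeword is uniformly distributed. Symmetry excludes schemes that merely forward received symbols and leave the decoding to the fault free unit.

Let $\gamma_N^*(\epsilon)$ be the infimum of the error probability over all replicated schemes and all $t\ge1$. The decoder of Section II-A is symmetric, so $\gamma_N^*\le\gamma_N$. Its error probability does not depend on the codeword, and we assume the zero codeword when analyzing it.

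### C. Constants of the fault free decoder

Let $g(x)=(1-(1-x)^b)^a$. The function
$$\frac{xg'(x)}{g(x)}=\frac{ab}{\sum_{j=0}^{b-1}(1-x)^{-j}}$$
decreases from $a$ to $0$ on $(0,1)$, with negative derivative. Hence $g(x)/x$ is unimodal with a unique maximizer $x_c$, and $g''(x_c)<0$. The fault free threshold is $\epsilon_{BP}=x_c/g(x_c)$.

Put $f=\epsilon_{BP}\,g$, $F=1-x_c$ and $y_c=1-F^b$. Then $f(x)<x$ on $(0,1]\setminus\{x_c\}$, and differentiation gives
$$f'(x_c)=\epsilon_{BP}\,ab\,y_c^{a-1}F^{b-1}=1,\qquad \tfrac12f''(x_c)=-C_0(1-\lambda),\tag{1}$$
where
$$C_0=\frac{b-1}{2F},\qquad \lambda=\frac{(a-1)F}{a(b-1)x_c}\in(0,1).$$

Let $\Lambda(z)=\Gamma(1+z)^2/\Gamma(1+2z)$. Since the digamma function is increasing, $\Lambda$ increases from $0$ to $1$ on $(-1/2,0)$ and decreases from $1$ to $0$ on $(0,\infty)$. We define $\eta\in(0,1/2)$, $\zeta>0$ and $\nu$ by
$$\Lambda(-\eta)=\Lambda(\zeta)=\lambda,\qquad \nu=\frac1{2\eta}+\frac1{2\zeta}.\tag{2}$$
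We also set $\kappa=\ln(ab)/\ln b>1$.

## III. Density evolution conditioned on the erasure pattern

The component decoders are correlated because they share the channel output. Given the erasure pattern and the codeword, they are independent. In this section, we bound the error probability by two functions of the erasure pattern.

### A. Upper bound on the error probability

Index the variable nodes one level below a given variable node by $(i,j)$, where $i\le a$ labels the check node and $j\le b$. Define $W_0=\infty$ and
$$W_t=\begin{cases}0,&\text{if the bit is received},\\ 1+\min_{i}\sum_{j}W_{t-1}^{ij},&\text{if it is erased}.\end{cases}\tag{3}$$
Thus $W_t$ is the least number of parity checks from which fault free BP derives the bit within $t$ levels. On the infinite tree, $W_t$ decreases to a limit $W$, which satisfies the same recursion. In particular,
$$\Pr(W>bs+1)\le\epsilon\, g(\Pr(W>s)),\qquad s\ge0.\tag{4}$$

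**Lemma 1.** There are constants $c,c_1>0$, independent of $\epsilon$ and $N$, such that
$$\gamma_N(\epsilon)\le\Pr(W>c_1\ln N)+\exp(-c^2\sqrt N/2).\tag{5}$$

*Proof.* Fix the erasure pattern. The *bias* of a message with conditional law $P$ is $P(0)-P(1)$. Storage multiplies the bias by $\chi$. The bias of a check node output is the product of the input biases. A variable node with input laws $P_i$ has output bias
$$\prod_i(1-P_i(1))-\prod_i(1-P_i(0)).$$
By induction all biases are nonnegative, so $1-P_i(1)\ge\max\{1/2,\,1-P_i(0)\}$. The output bias of a variable node is therefore at least $2^{-d_v}$ times the bias of any one input.

Set $c=2^{-d_v}\chi^2$. We claim that a variable message of level $t$ has bias at least $c^{1+bW_t}$ after storage. For a received bit, use the channel input. For an erased bit, use the minimizing check node $i$ in (3). By induction, it gives the bound
$$c\prod_j c^{1+bW_{t-1}^{ij}}=c^{1+bW_t}.$$
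Using $a$ of its check nodes, the estimate at the root likewise has bias $\beta\ge c^{1+bW_{t+1}}$.

By Hoeffding's inequality, the vote fails with conditional probability at most $e^{-N\beta^2/2}$. With $c_1=1/(4b\ln(1/c))$, we have $\beta\ge cN^{-1/4}$ whenever $W_{t+1}\le c_1\ln N$. Averaging and letting $t\to\infty$ gives (5). ∎

### B. Lower bound on the error probability

Let $\theta=1-(2\alpha)^n$. Define $h_0=0$ and
$$h_t=\begin{cases}\theta,&\text{if the bit is received},\\ \theta\Big[1-\prod_i\big(1-\prod_jh_{t-1}^{ij}\big)\Big],&\text{if it is erased}.\end{cases}\tag{6}$$
Erasing more bits cannot increase $h_t$.

For a message of a symmetric decoder, as read by its receiver, let $d$ be the total variation distance between its laws for code bit $0$ and code bit $1$, given the erasure pattern. We call $d$ the *distance* of the message.

**Lemma 2.** In every replicated scheme, the distances $d_t$ of the variable messages satisfy (6) with "$\le$" in place of "$=$". Hence $d_t\le h_t$. Moreover, if the root is erased and all variable messages of level $t$ in all components have distance at most $D$, then the conditional error probability is at least $(1-Nd_vD)/2$.

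*Proof.* Consider a check node whose $j$th input has law $P_j^x$ when its code bit is $x$, and distance $d_j$. By symmetry, the output law depends only on the parity of the $b$ code bits. We may therefore average the input laws over all assignments of a given parity. The even and odd averages differ by
$$2^{1-b}\bigotimes_j(P_j^0-P_j^1),$$
so their total variation distance is $\prod_jd_j$. By data processing, this bounds the distance of the check message.

At an erased variable node with input distances $d_i$, coupling the inputs separately bounds their joint distance by $1-\prod_i(1-d_i)$. A flip with probability $\alpha$ is the same as replacement by a uniform bit with probability $2\alpha$. All stored bits are replaced with probability at least $1-\theta$, so storage multiplies the distance by at most $\theta$. This proves the recursive inequality.

Given the root bit and the erasure pattern, the $Nd_v$ check messages at the root are independent. Their joint distance is at most $Nd_vD$. The root bit is uniform, and the last claim follows. ∎

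## IV. Threshold of the majority voting scheme

Since the error probability is positive for every $N$, we define thresholds by a target error probability $\tau$, as in [3]:
$$\epsilon_N=\sup\{\epsilon:\gamma_N(\epsilon)\le\tau\},\qquad \epsilon_N^*=\sup\{\epsilon:\gamma_N^*(\epsilon)\le\tau\}.$$

**Theorem 1.** Let $d_v,d_c\ge3$, $0<\alpha<1/2$ and $0<\tau<x_cy_c/2$. For fixed $n$ and $k$, as $N\to\infty$,
$$\epsilon_{BP}-\epsilon_N=(\ln N)^{-1/\nu+o(1)},\qquad \epsilon_{BP}-\epsilon_N^*=(\ln N)^{-1/\nu+o(1)}.$$

In this section, we write $\epsilon=\epsilon_{BP}-\Delta$. We will compare $W$ and $-\ln h_t$ with one family of trial distributions.

### A. Trial distributions

Take $p\in(0,1/2)$, $q>0$, a small $\mu>0$, and $0<s_1<S$. Define
$$u_1(s)=\mu(s/s_1)^{-p},\qquad u_2(s)=\mu(s/S)^q,$$
$$u=u_1-u_2,\qquad m=u_1+u_2,\qquad \rho=-u'=(pu_1+qu_2)/s.$$
A *trial variable* is a random variable $X\ge0$ whose tail satisfies
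$$x(s):=\Pr(X>s)=x_c+u(\max\{s,s_1\}),\qquad 0\le s\le S.$$
It has an atom of mass $F+O(\mu)$ at zero and density $\rho$ on $(s_1,S]$. Let $Y$ be the sum of $b$ independent copies of $X$, and put $y(s)=\Pr(Y>s)$.

On $[s_1,S]$ we have $|u|\le\mu$ and $m\le2\mu$. If $r/s$ lies in a fixed compact subset of $(0,\infty)$, then $\rho(r)=\Theta(m(s)/s)$. The weighted geometric mean $u_0=(u_1^qu_2^p)^{1/(p+q)}$ does not depend on $s$, and it lies between $u_1$ and $u_2$. Writing $\nu_{p,q}=\frac1{2p}+\frac1{2q}$, we thus have
$$u_0^2=\mu^2(s_1/S)^{1/\nu_{p,q}},\qquad m\ge u_0,\qquad u_1u_2\le mu_0.\tag{7}$$

For $j\ge2$, let $J_j(s)$ be the integral of $\rho(r_1)\cdots\rho(r_j)$ over those $r_1,\dots,r_j\in[s_1,s]$ whose sum exceeds $s$.

**Lemma 3.** For $s_1\le s\le S$,
$$y(s)=y_c+bF^{b-1}u+O(m^2),\tag{8}$$
$$\epsilon_{BP}\,y(s)^a-x(s)=C_0\big[J_2-(1-\lambda)u^2\big]+O(\mu m^2).\tag{9}$$
Here $u,m,J_2$ are evaluated at $s$, and the implied constants depend only on $a,b,p,q$.

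*Proof.* Let $2\le j\le b$. In the integral $J_j$, call the largest coordinate $r_1$ and the second largest $r_2$. Then $r_1>s/j$ and $s-(j-1)r_2<r_1\le s$, so integration over $r_1$ gives $O(r_2m/s)$. Next, $\int_0^sr\rho(r)\,dr=O(sm)$. Each remaining coordinate contributes at most $2\mu$. Hence $J_j=O(\mu^{j-2}m^2)$.

The sum $Y$ exceeds $s$ either because a summand does, or because at least two nonzero summands, each at most $s$, do so together. Therefore
$$y(s)=1-(1-x(s))^b+\binom b2F^{b-2}J_2+O(\mu m^2).$$
This gives (8). Taking the $a$th power and using (1) gives
$$\epsilon_{BP}\,y(s)^a=f(x(s))+C_0J_2+O(\mu m^2).$$
Finally, $f(x(s))-x(s)=-C_0(1-\lambda)u^2+O(|u|^3)$ by (1). ∎

The exponents (2) enter through the identity
$$\iint_{\substack{0<r_1,r_2\le1\\ r_1+r_2>1}}z^2(r_1r_2)^{z-1}\,dr_1dr_2=\int_0^1zr^{z-1}\big[1-(1-r)^z\big]dr=1-\Lambda(z).\tag{10}$$
For $z>0$ this follows from the beta integral. It extends to $z>-1/2$ by analytic continuation.

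Expand $\rho(r_1)\rho(r_2)$ into four terms and enlarge the range $[s_1,s]$ to $(0,s]$. The two mixed terms contribute $2u_1u_2\int_0^1pr^{-p-1}[1-(1-r)^q]\,dr$, and this integral is finite. Thus
$$J_2\le(1-\Lambda(-p))u_1^2+(1-\Lambda(q))u_2^2+O(u_1u_2).\tag{11}$$
For a bound in the other direction, drop the mixed terms and apply monotone convergence in (10). For every $\sigma>0$, there is $M=M(p,q,\sigma)\ge1$ such that
$$J_2\ge(1-\Lambda(-p)-\sigma)u_1^2+(1-\Lambda(q)-\sigma)u_2^2\qquad\text{for }s\ge Ms_1.\tag{12}$$

### B. Achievability

**Lemma 4.** If $\nu'>\nu$, then $\Pr(W>\Delta^{-\nu'})\to0$ as $\Delta\downarrow0$.

*Proof.* Choose $p<\eta$, $q<\zeta$ and $\nu''$ with $\nu_{p,q}<\nu''<\nu'$. Put $S=\Delta^{-\nu''}$. We will fix $\mu$ first and $s_1$ second, and then let $\Delta\to0$. By (7), $u_0^2=o(\Delta)$.

There is $\sigma>0$ with $\Lambda(-p),\Lambda(q)\ge\lambda+\sigma$. By (11) and (7),
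$$J_2-(1-\lambda)u^2\le-\sigma m^2/2+O(mu_0)\le-\sigma m^2/4+O(u_0^2).$$
Fix $\mu$ so small that $y(s)\ge y_c/2$ and the error term in (9) is at most $c_2m^2$, where $c_2=C_0\sigma/8$. For small $\Delta$, the term $\Delta y(s)^a$ dominates $O(u_0^2)$, and we obtain
$$\epsilon\,y(s)^a\le x(s)-c_2m(s)^2,\qquad s_1\le s\le S.\tag{13}$$

The iterates of $f$ starting from $1$ decrease to $x_c$. By (4), there is therefore a constant $R$, independent of $\Delta$, with $\Pr(W>R)\le x_c+\mu/2$. Put $W'=\max\{W-R,0\}$ and $H=bR+1$. For independent copies $W_j'$ of $W'$, recursion (3) gives
$$\Pr(W'>s+H)\le\epsilon\,\Pr(W_1'+\dots+W_b'>s)^a.\tag{14}$$

For $s\ge s_1$ we have $s\,m(s)\ge\mu s_1$. If $s_1\ge H$, it follows that
$$x(s)-x(s+H)=O\big(Hm(s)^2/(\mu s_1)\big),\qquad s_1\le s\le S-H.$$
Fix $s_1\ge H$ so large that this is at most $c_2m(s)^2$.

We claim that $\Pr(W'>s)\le x(s)$ on $[0,S]$ for small $\Delta$. On $[0,s_1+H]$ this holds because $x(s)\ge x_c+2^{-p}\mu-o(1)\ge x_c+\mu/2$. Suppose it holds on $[0,s]$, where $s_1\le s\le S-H$. Whether a sum of nonnegative terms exceeds $s$ is unchanged if all terms above $s$ are replaced by $\infty$. After this replacement, $W'$ is stochastically dominated by $X$. Thus (14) and (13) give
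$$\Pr(W'>s+H)\le\epsilon\,y(s)^a\le x(s+H).$$
The claim follows by induction in steps of length $H$.

In particular, $\Pr(W>S+R)\le x_c-\mu/2$ for small $\Delta$. Applying (4) $\ell$ times gives
$$\Pr\big(W>b^\ell(S+R+1)\big)\le f^{\circ\ell}(x_c-\mu/2).$$
The right side tends to $0$ as $\ell\to\infty$, and $S=o(\Delta^{-\nu'})$. ∎

### C. Converse

Put $L_t=-\ln h_t$ and $\delta=-\ln\theta>0$. Unlike (3), recursion (6) allows a variable node to gain by combining check messages. This gain can be as large as $\ln a$, whereas the loss $\delta$ from storage may be arbitrarily small. The next proof shows that two check messages are too rarely of comparable strength for the gain to matter.

**Lemma 5.** If $0<\nu'<\nu$, then
$$\liminf_{\Delta\downarrow0}\ \inf_t\ \Pr(L_t>\Delta^{-\nu'})\ge x_c.$$

*Proof.* Choose $p\in(\eta,1/2)$ and $q>\zeta$ with $\nu_{p,q}>\nu'$. Put $s_1=\delta/2$ and $S=\Delta^{-\nu'}$. We fix a sufficiently small $\mu$ and let $\Delta\to0$. By (7), $\Delta=o(u_0^2)$.

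Both $\Lambda(-p)$ and $\Lambda(q)$ are less than $\lambda$. Also $u^2\le u_1^2+u_2^2$ and $m^2\le2(u_1^2+u_2^2)$. By (7), (9) and (12), there are $M\ge1$ and $c_3>0$, independent of $\mu$ and $\Delta$, such that
$$\epsilon\,y(r)^a\ge x(r)+c_3m(r)^2,\qquad Ms_1\le r\le S.\tag{15}$$

Complete the law of $X$ by spreading the remaining mass $x(S)$ uniformly over $(S,S+\sqrt S]$. Let $e^{-X^+}$ be the output of (6) when its inputs are independent copies of $e^{-X}$. We will show that
$$\Pr(X^+>s)\ge x(s)\qquad\text{for all }s\ge0.\tag{16}$$
Since (6) is monotone and $L_0=\infty$, it then follows by induction that every $L_t$ stochastically dominates $X$. Hence $\Pr(L_t>S)\ge x_c-\mu$. As $\mu$ can be arbitrarily small, this proves the lemma.

We always have $X^+\ge\delta$, so it suffices to consider $\delta\le s<S+\sqrt S$. Put $r=s-\delta/2\ge s_1$, and fix $K\ge\delta$ with $1+(a-1)e^{-K}\le e^{\delta/2}$. At an erased node,
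$$e^{-X^+}\le e^{-\delta}\sum_{i=1}^ae^{-Y_i},$$
where the $Y_i$ are independent copies of $Y$. If all $Y_i$ exceed $r$ and at most one lies in $(r,r+K]$, then $X^+>s$. Therefore
$$\Pr(X^+>s)\ge\epsilon\,y(r)^a-a^2\omega(r)^2,\qquad \omega(r):=\Pr(r<Y\le r+K).\tag{17}$$
If $Y>r$, some summand exceeds $r/b$. Conditioning on the other summands shows that
$$\omega(r)\le bK\cdot\big(\text{supremum of the density of }X\text{ on }(r/b,\,r+K]\big).\tag{18}$$

*Case 1: $r\le S-K$.* Here $\omega(r)=O(\rho(r))$, $\rho(r)=O(\mu)$, and $x(r)-x(s)\ge c_4\rho(r)$ with $c_4>0$. The constants may depend on $\delta$, but not on $\mu$ or $\Delta$. For small $\mu$, (17) gives
$$\Pr(X^+>s)-x(s)\ge\big[\epsilon\,y(r)^a-x(r)\big]+c_4\rho(r)/2.$$
If $r\ge Ms_1$, the bracket is nonnegative by (15). If $r<Ms_1$, the bracket is at least $-O(\mu^2)-\Delta$ by (9), while $\rho(r)\ge p\mu M^{-p-1}/s_1$. So (16) holds for small $\mu$ and then small $\Delta$.

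*Case 2: $r>S-K$.* Now $\omega(r)=O(S^{-1/2})$ by (18). Since $x(s)\le x(r)$, it suffices to prove
$$\epsilon\,y(r)^a\ge x(r)+c_3\mu^2-o(1),\tag{19}$$
uniformly in $r$. For $r\le S$ this follows from (15).

Let $r>S$, and consider the event $S<Y\le r$. The part of this event where all summands are at most $S$ has probability $O(\sqrt S/S)$, by the argument for (18). On the remaining part, one summand lies in $(S,r]$ and the others are at most $\sqrt S$. Since $\Pr(X\le\sqrt S)\to F$,
$$y(S)-y(r)\le bF^{b-1}\big(x(S)-x(r)\big)+o(1).$$
Because $u(S)\to-\mu$, equation (8) gives $y(S)\le y_c$ for small $\mu$. The mean value theorem and (1) now yield
$$\epsilon\,y(S)^a-\epsilon\,y(r)^a\le x(S)-x(r)+o(1).$$
Combining this with (15) at $S$ proves (19). ∎

### D. Proof of Theorem 1

Let $\nu'>\nu$ and $\Delta=(c_1\ln N)^{-1/\nu'}$. Lemmas 1 and 4 give $\gamma_N(\epsilon_{BP}-\Delta)\to0$. Hence $\epsilon_N\ge\epsilon_{BP}-\Delta$ for large $N$.

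Next let $0<\nu'<\nu$ and $\Delta=(2\ln N)^{-1/\nu'}$. By Lemma 5 and the monotonicity of $h_t$,
$$\Pr(h_t<N^{-2})\ge x_c-o(1)$$
uniformly in $t$ and in $\epsilon\ge\epsilon_{BP}-\Delta$. By the proof of Lemma 2, a check message has distance below $N^{-2}$ in every component as soon as one of its inputs has $h_t<N^{-2}$. With probability at least
$$\epsilon_{BP}\,y_c^{d_v}-o(1)=x_cy_c-o(1),$$
the root is erased and this happens at all its $d_v$ check nodes. The joint distance of the messages at the root is then at most $d_v/N$. Thus $\gamma_N^*(\epsilon)\ge x_cy_c/2-o(1)>\tau$, and $\epsilon_N^*\le\epsilon_{BP}-\Delta$ for large $N$.

Since $\epsilon_N\le\epsilon_N^*$, the theorem follows. ∎

## V. Error floor of the majority voting scheme

In the previous section, the target error probability was fixed. We now fix $\epsilon$ and ask how fast the error probability decreases with $N$. Implied constants may depend on $\epsilon$.

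Let $G(d)=1-(1-d^b)^a=1-g(1-d)$. By the unimodality of $g(x)/x$, the map $G$ has a unique fixed point $d_*\in(0,1)$, and $G(d)<d$ exactly on $(0,d_*)$.

### A. Quasi-polynomial decay

**Theorem 2.** Let $d_v,d_c\ge3$ and $0<\alpha<1/2$, and fix $n$ and $k$. For every $\epsilon<\epsilon_{BP}$,
$$\gamma_N(\epsilon)\le\exp(-\Omega((\ln N)^\kappa)).$$
Moreover, there is $\epsilon_0<\epsilon_{BP}$, depending on the degrees, $\alpha$ and $n$, such that for $\epsilon_0<\epsilon<\epsilon_{BP}$ both $\gamma_N(\epsilon)$ and $\gamma_N^*(\epsilon)$ equal $\exp(-\Theta((\ln N)^\kappa))$.

*Proof of the upper bound.* By Lemma 1, it suffices to show that $\Pr(W>s)\le\exp(-\Omega(s^\kappa))$.

The iterates of $\epsilon g$ tend to $0$, and $g(x)\le(bx)^a$. So (4) gives the familiar doubly exponential bound $\Pr(W>b^\ell)\le\exp(-\Omega(a^\ell))$. Hence, for some $\xi\in(0,1]$,
$$A:=\ln\mathbb E\,e^{W^\xi}<\infty.$$

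We now improve the exponent $\xi$. The function $s^\xi$ is subadditive, and a minimum is at most an average. Therefore (3) gives
$$W^\xi\le1+\frac1a\sum_{i,j}(W^{ij})^\xi.$$
Applying this over $\ell$ levels gives $W^\xi\le b^\ell+a^{-\ell}\Sigma$, where $\Sigma$ is a sum of $(ab)^\ell$ independent copies of $W^\xi$. Markov's inequality for $e^\Sigma$ yields
$$\Pr\big(W^\xi>(A+2)b^\ell\big)\le\exp(-(ab)^\ell).$$
Thus $\Pr(W>s)\le\exp(-\Omega(s^{\xi\kappa}))$. Consequently, $A$ remains finite when $\xi$ is replaced by $\min\{1,\xi(1+\kappa)/2\}$. After finitely many repetitions we reach $\xi=1$, and one more gives the required tail bound.

*Proof of the lower bound.* Fix $\bar d\in(0,d_*)$ and put $\pi=x_c/2$. By Lemma 5 and monotonicity, there is $\epsilon_0\in(0,\epsilon_{BP})$ such that
$$\Pr(h_t\le\bar d)\ge\pi\qquad\text{for all }t\text{ and all }\epsilon>\epsilon_0.\tag{20}$$
The iterates of $G$ from $\bar d$ tend to $0$, and $G(d)\le ad^b$. So $G^{\circ\ell}(\bar d)\le\exp(-\Omega(b^\ell))$. We can therefore choose $\ell$ with $b^\ell=O(\ln N)$ and $Nd_vG^{\circ\ell}(\bar d)\le1/2$.

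Consider the event that the root and all variable nodes of levels $t,\dots,t-\ell+1$ are erased, and that $h_{t-\ell}\le\bar d$ at all variable nodes of level $t-\ell$. If $t\le\ell$, take instead the event that the whole tree is erased. The event consists of $O((ab)^\ell)$ independent conditions, each of probability at least $\min\{\epsilon,\pi\}$. Its probability is at least $\exp(-O((\ln N)^\kappa))$.

On this event, $h_t\le G^{\circ\ell}(\bar d)$ at all variable nodes of level $t$. By Lemma 2, the conditional error probability is at least $1/4$. ∎

### B. The two branches of the error curve

The error curves of a single decoder in [1] have a lower and an upper branch, separated by a jump. The next theorem determines the effect of voting from the height $\gamma_1(\epsilon)$ of this curve, provided it is large or small enough.

**Theorem 3.** Let $d_v,d_c\ge3$, $n=2$, $0<\alpha<1/2$ and $0<\epsilon<\epsilon_{BP}$.

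(a) If $\gamma_1(\epsilon)>1-d_*^{1+1/a}$, then $\gamma_N(\epsilon)=\exp(-\Theta((\ln N)^\kappa))$.

(b) There are $\alpha_0,\tau_0>0$, depending only on the degrees, such that $\alpha\le\alpha_0$ and $\gamma_1(\epsilon)<\tau_0$ imply $\alpha^{2N}\le\gamma_N(\epsilon)\le e^{-N/8}$.

For the $(3,6)$ ensemble, (a) applies whenever $\gamma_1(\epsilon)>0.075$, and one may take $\alpha_0=\tau_0=10^{-3}$.

*Proof.* As in [1], let $r'$ and $q'$ be the unconditional laws of the received symbol and of a check message after storage. A variable node with $j$ check inputs outputs $0$ with probability
$$T_j=(1-r'(1))(1-q'(1))^j-r'(e)q'(e)^j.\tag{21}$$
Messages correspond to $j=a$, and the final estimate to $j=a+1$.

(a) Since $q'(e)\le1-q'(1)$ and $T_a\le(1-q'(1))^a$, we have
$$T_{a+1}\ge(1-q'(1))T_a\ge T_a^{1+1/a}.$$
For this decoder the distance of a message equals its bias, whose mean is at most $T_a$. The hypothesis therefore gives $\liminf_t\mathbb E\,d_t<d_*$. By Markov's inequality, there are $\bar d<d_*$ and $\pi>0$ with $\Pr(d_t\le\bar d)\ge\pi$ for infinitely many $t$.

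All components have the same distances. So the argument following (20) applies with $d_t$ in place of $h_t$, after $t+\ell$ iterations for each such $t$. The matching upper bound is in Theorem 2. For the $(3,6)$ ensemble, $G(0.95)<0.95$, so $d_*>0.95$ and $1-d_*^{3/2}<0.075$.

(b) With probability at least $\alpha^{2N}$, every component reads the received symbol of the root as $1$. Then no component votes $0$, which proves the lower bound.

For the upper bound, let $z$ and $w$ be the conditional probabilities that a variable message, before storage, is different from $0$ and is equal to $1$, respectively. After storage, these probabilities are at most $z+2\alpha$ and $w+\alpha z+\alpha^2$. By union bounds, the corresponding probabilities for the $i$th check message after storage are at most
$$Z_i=2\alpha+\sum_j(z_{ij}+2\alpha),\qquad V_i=\alpha^2+\sum_j(w_{ij}+2\alpha z_{ij}+3\alpha^2).$$
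The received symbol is read as $1$ with probability at most $\alpha$. So, whether or not the bit is erased, the next variable message satisfies
$$z\le\alpha+\sum_iV_i+\prod_iZ_i,\qquad w\le\alpha\prod_iZ_i+\sum_iV_i\prod_{i'\ne i}Z_{i'}.\tag{22}$$
The right sides have nonnegative coefficients and are affine in each input pair $(z_{ij},w_{ij})$. Let $\Phi(z,w)$ be their value when all input pairs equal $(z,w)$.

At $\alpha=0$ we have $\Phi(z,w)=(abw+(bz)^a,\ abw(bz)^{a-1})$. For a small $z_0<1/8$, this maps the box $B=[0,z_0]\times[0,z_0/(4ab)]$ into $\frac12B$, and it is a contraction in the norm $\max\{|z|,4ab|w|\}$. Hence $\Phi$ is a contraction of $B$ into itself for all small $\alpha$.

If $\gamma_1(\epsilon)<\tau_0$, then $1-T_{a+1}<\tau_0$ at some iteration. By (21), at the corresponding level $t_0$,
$$\mathbb Ew\le\mathbb Ez=1-T_a\le\tau_0+\tau_0^{a/(a+1)}.\tag{23}$$
So $(\mathbb Ez,\mathbb Ew)\in B$ if $\tau_0$ is small.

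Starting from the true pairs at level $t_0$, iterate (22) with equality for $\ell$ levels. This gives a random upper bound on $(z,w)$. By independence of the subtrees, its mean is $\Phi^{\circ\ell}(\mathbb Ez,\mathbb Ew)$. By monotonicity, it is always at least $\Phi^{\circ\ell}(0,0)$. Both sequences tend to the fixed point of $\Phi$ in $B$, so the random bound converges to this point in $L^1$.

Now apply the first bound in (22) at the root, with $d_v$ check messages. With probability tending to one, the conditional error probability of one decoder is at most $2z_0+o(1)<1/4$. Its bias is then at least $1/2$, and Hoeffding's inequality gives $\gamma_N\le e^{-N/8}$.

For the $(3,6)$ ensemble with $\alpha\le10^{-3}$, use instead $B=[0,0.011]\times[0,10^{-4}]$. On this box, $Z_i\le0.067$ and $V_i\le6.26\cdot10^{-4}$. Hence $\Phi\le(0.007,\ 9\cdot10^{-5})$, and the Jacobian of $\Phi$ is entrywise at most
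$$\begin{pmatrix}0.69&10\\0.0083&0.67\end{pmatrix}.$$
So $\Phi$ is a contraction of $B$ in the norm $\max\{|z|,35|w|\}$.

It remains to check that the means lie in this box when $\tau_0=10^{-3}$. Inequality (23) gives $\mathbb Ez\le0.011$. Equation (21) gives $q'(1)\le3.4\cdot10^{-4}$ and $r'(e)q'(e)^j\le10^{-j}$ for $j=1,2$. Together with $r'(1)\le2\alpha\, r'(e)$, these imply
$$\mathbb Ew=r'(1)\big(q'(1)+q'(e)\big)^2+r'(e)\,q'(1)\big(q'(1)+2q'(e)\big)<10^{-4}.\qquad∎$$

## VI. Numerical values and comparison with message encoding

The following table gives rounded values of the constants for two ensembles considered in [1].

| $(d_v,d_c)$ | $\epsilon_{BP}$ | $x_c$ | $\lambda$ | $\eta$ | $\zeta$ | $\nu$ | $\kappa$ |
|---|---|---|---|---|---|---|---|
| $(3,6)$ | 0.4294 | 0.2606 | 0.355 | 0.432 | 1.33 | 1.53 | 1.43 |
| $(4,8)$ | 0.3834 | 0.2636 | 0.310 | 0.442 | 1.45 | 1.47 | 1.56 |

For the $(3,6)$ ensemble, Theorem 1 covers every target $0<\tau\le0.1$. At $\alpha=10^{-3}$, the numerical results of [1] give $\gamma_1<10^{-3}$ for $\epsilon<0.36207$ and $\gamma_1>10^{-1}$ for $\epsilon>0.36207$. Granting these values, Theorem 3 shows that this jump is exactly where the decay of $\gamma_N$ changes from exponential to quasi-polynomial.

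Even a crude estimate separates voting from message encoding. With $k=\lfloor(1+2\alpha)n/4\rfloor$, a stored symbol is misread with probability $e^{-\Omega(n)}$. By (1), each fault free iteration near $x_c$ lowers the erasure probability $x$ by $\Omega(\Delta+(x-x_c)^2)$. So $t=O(\Delta^{-1/2})$ iterations reach error probability $\tau/2$. The computation tree contains $O((ab)^t)$ stored symbols. By a union bound, one decoder with $n=O(\Delta^{-1/2})$ flip-flops per message, stopped after $t$ iterations, meets the target $\tau$. With fixed message length, the same target requires $\exp(\Delta^{-\nu+o(1)})$ replicated decoders, for any number of iterations.

## VII. Conclusion

We determined the threshold exponent and the error floor exponent of majority voting over fault erasure BP decoders, for regular ensembles with $d_v,d_c\ge3$ in the DE limit. Voting drives the error probability to zero everywhere below the fault free threshold. Near that threshold it does so very slowly, and neither other symmetric component decoders with bounded message length nor other combining rules improve the exponents. The advantage of message encoding observed in [1] thus grows into an exponential gap in the number of flip-flops. We have not determined the $o(1)$ term in Theorem 1, or the behavior when $\gamma_1$ lies between the two levels in Theorem 3.
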